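# Robust or Exactly Efficient: An Iterated-Logarithm Trade-off for Polynomial Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust density estimator is judged by two numbers: the factor multiplying the distance from the unknown density to the model, and the additive statistical error. For degree-$d$ polynomials under $\ell_1$ loss, the factor can approach its optimum, 2, while the additive error keeps its optimal order. We show that the two numbers cannot both be optimal. The minimax rate is asymptotically $\sqrt{2(d+1)/(\pi n)}$, the additive term in the guarantee of SURF without its multiplier. At large degrees, the least factor compatible with $1+\eta$ times this rate is

$$\Big(\frac{2}{\pi^2}+o(1)\Big)\log\log\frac1\eta \qquad (\eta\to0).$$

The lower bound holds for all estimators and any number of polynomial pieces. For one piece it is attained by a simple clipping rule. Estimators given by a fixed linear kernel, such as empirical-probability interpolation, need an exponentially larger factor.

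## 1 Introduction

### 1.1 Background

Piecewise polynomials are a standard model for learning a univariate density from samples. Since the model is rarely exact, a useful guarantee must account for both sampling error and mis-specification.

Let $f$ be a density on $[-1,1]$ generating $n$ independent samples. An estimator $\hat f$ may be randomized and may output any integrable function. Let $\mathcal P_{t,d}$ be the $t$-piece polynomials of degree at most $d$, and let $\mathcal P_d=\mathcal P_{1,d}$. Write

$$\mathrm{OPT}_{t,d}(f)=\inf_{h\in\mathcal P_{t,d}}\|f-h\|_1,\qquad N=d+1,\qquad \kappa=\sqrt{2/\pi},\qquad \rho_n=\kappa\sqrt{N/n}.$$

Let $\mathcal R_n(\mathcal P_d)$ be the minimax expected $\ell_1$ error over the densities in $\mathcal P_d$.

The SURF algorithm of Hao, Jain, Orlitsky and Ravindrakumar [1] comes with explicit constants. Its interpolation routine INT satisfies

$$\mathbb E\|\hat f-f\|_1\le(1+r_d)\,\mathrm{OPT}_{1,d}(f)+r_d\,\rho_n,$$

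where $r_d$ rises from $1$ at $d=0$ to about $2$ at $d=8$. Later work concentrated on the first term. The second raises two questions.

- **Q1:** Can the multiplier $r_d$ be removed from the additive term, and is $\rho_n$ then the limit?
- **Q2:** If so, can the limit be reached with factor 2, or at least with a factor that does not grow with the degree?

Say that an estimator has *factor* $c\ge0$ and *overhead* $\eta$ for $\mathcal P_{t,d}$ if, for every density $f$,

$$\mathbb E\|\hat f-f\|_1\le c\cdot\mathrm{OPT}_{t,d}(f)+\varepsilon_n,\qquad \limsup_{n\to\infty}\frac{\varepsilon_n}{\sqrt t\,\rho_n}\le1+\eta,$$

where $\varepsilon_n$ does not depend on $f$. Let $c_d(\eta)$ be the infimum of the factors achievable with overhead $\eta$ for $\mathcal P_d$.

As $d\to\infty$, the answer to Q1 is yes and the answer to Q2 is no. Section 2 sets up the kernels we use. Section 3 constructs the hard densities, Section 4 describes the matching estimator, and Section 5 compares the guarantees. All proofs are in the appendices.

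### 1.2 Relation to Prior Work

ADLS [2] achieves factor $3+\gamma$ for $\mathcal P_{t,d}$, and TURF [3] achieves $2+\gamma$. Both have additive error of optimal order, and no factor below 2 is possible for $d\ge1$ [3, 4]. For finite classes, factor 2 was reached in [5], and with the optimal order of sample size in [6, 7]. These works do not determine the constant in the rate, and their lower bounds constrain the factor and the rate separately.

For distributions on $N$ symbols the exact rate is $\sqrt{2(N-1)/(\pi n)}$ [8]. On $N$ fixed bins, the empirical histogram has this rate and factor 2 at once. The trade-off proved here is therefore not a consequence of dimension alone.

Conceptually, the closest work concerns estimators that nearly attain the optimal risk on a submodel while limiting the risk elsewhere. See Hodges and Lehmann [9] and Bickel [10, 11]. Our estimator applies the limited-translation idea of Efron and Morris [12] pointwise. The lower bound uses Le Cam's Gaussian limit [13] and a sparse two-point prior of the kind found in [10, 14]. The proof of Lemma 8 uses the harmonic-function method behind the sharp conjugate-function inequalities of Pichorides [15].

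### 1.3 Main Results

Logarithms are natural. The letter $C$ denotes positive absolute constants that may change between occurrences, and $p_0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $p=\max\{\eta,N^{-1/2}\}\le p_0$. For every $t\ge1$, an estimator with factor $c$ and overhead $\eta$ for $\mathcal P_{t,d}$ satisfies*

$$c\ \ge\ \frac2{\pi^2}\Big(\log\log\frac1p-\log\log\log\frac1p\Big)-C.$$

*This holds even if $\mathrm{OPT}_{t,d}$ is replaced by the distance to the densities in $\mathcal P_{t,d}$.*

In particular, the additive term $\rho_n$ forces a factor of at least $(2/\pi^2-o(1))\log\log d$. The comparison table of [1] lists the additive term $\sqrt{2d/(\pi n)}$ for $d\le8$. By Theorem 1, no guarantee of that form extends to all degrees with a bounded factor.

The routine CLIP of Section 4 matches the lower bound.

**Theorem 2.** *For all $d\ge0$, $\lambda\ge2$, $n\ge\lambda^2N$ and every density $f$, CLIP with parameter $\lambda$ satisfies*

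$$\mathbb E\|\hat f-f\|_1\le\Big(\frac4{\pi^2}\log\lambda+C\Big)\mathrm{OPT}_{1,d}(f)+\Big(1+Ce^{-\lambda^2/C}+CN^{-1/3}+C\sqrt{N/n}\Big)\rho_n .$$

**Corollary 3.**

*(i) As $n\to\infty$, all limit points of $\mathcal R_n(\mathcal P_d)/\rho_n$ lie in $[1-CN^{-1/2},\,1+CN^{-1/3}]$.*

*(ii) As $\eta\to0$, uniformly over $d\ge C\eta^{-3}$,*

$$c_d(\eta)=\Big(\frac2{\pi^2}+o(1)\Big)\log\log\frac1\eta .$$

Thus, at large degrees, every fixed factor $c$ costs a fixed positive fraction of the minimax rate. As $c\to\infty$, that fraction is $\exp(-\exp((\pi^2/2+o(1))c))$.

Call an estimator *linear* if $\hat f(x)=\frac1n\sum_iA(x,X_i)$ for a bounded kernel $A$ that does not depend on $n$. Up to a shift of order $1/n$, INT is linear for every choice of nodes.

**Theorem 4.** *With $p$ as in Theorem 1, a linear estimator with factor $c$ and overhead $\eta$ for $\mathcal P_d$ satisfies*

$$c\ \ge\ \frac4{\pi^2}\Big(\log\frac1p-\log\log\frac1p\Big)-C.$$

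## 2 Angles and Kernels

The substitution $F(\theta)=f(\cos\theta)\sin\theta$ is an $\ell_1$ isometry that takes densities on $[-1,1]$ to densities on $[0,\pi]$. It maps $\mathcal P_d$ onto

$$\mathcal S=\operatorname{span}\{\sin\theta,\dots,\sin N\theta\}.$$

We work with angles from now on, and write $\delta(\theta)=\min\{\theta,\pi-\theta\}$.

Let $D_m(u)=\sin((m+\frac12)u)/\sin(u/2)$ be the Dirichlet kernel. We use the standard facts [16]

$$|D_m(u)|\le\min\Big\{2m+1,\frac{\pi}{\operatorname{dist}(u,2\pi\mathbb Z)}\Big\},\quad \int_{-\pi}^{\pi}D_m^2=2\pi(2m+1),\quad \int_{-\pi}^{\pi}|D_m|\le C\log(m+2).$$

Let $W=D_ND_{2N}/(2N+1)$, a de la Vallée Poussin kernel. Define operators on functions and measures on $[0,\pi]$ by the kernels

$$P(\theta,\phi)=\frac{D_N(\theta-\phi)-D_N(\theta+\phi)}{2\pi},\qquad R(\theta,\phi)=\frac{W(\theta-\phi)-W(\theta+\phi)}{2\pi},\qquad Q=P-R.$$

Each acts by convolution on the odd extension of its argument. The operator $P$ is the orthogonal projection onto $\mathcal S$. The Fourier coefficients of $W$ equal 1 up to frequency $N$, so $R$ also fixes $\mathcal S$. The bound $|D_{2N}|\le4N+1$ and Cauchy–Schwarz give, respectively,

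$$|W|\le2|D_N|,\qquad \|Rg\|_1\le\sqrt2\,\|g\|_1. \tag{1}$$

## 3 The Hard Densities

In this section $N$ exceeds a large absolute constant. We perturb a nearly uniform density in $\mathcal S$.

Let $B\in\mathcal S$ be the Fejér mean of degree $N$ of $\operatorname{sgn}\sin\theta$, and let $H=B/\int_0^\pi B$. Define

$$\langle a,a'\rangle_H=\int\frac{aa'}{H},\qquad \mathcal V=\Big\{v\in\mathcal S:\int v=0\Big\},$$

$$\operatorname{dist}(a)=\inf_{v\in\mathcal V}\|a-v\|_1,\qquad \sigma(\theta)=\sup_{0\ne v\in\mathcal V}\frac{|v(\theta)|}{\|v\|_H}.$$

The inner product is the Fisher information at $H$. An efficient estimator has asymptotic standard deviation $\sigma(\theta)/\sqrt n$ at $\theta$.

**Lemma 5.** *On $(0,\pi)$ we have $0<B\le1$ and $1-B\le 1/B-1\le C/(N\delta)$. Moreover, $\sigma\le\sqrt N$ and $\int\sigma\ge\sqrt N-C$.*

For a bounded function $k$, put $z=B\cdot(Pk-k)$. Since $Pk-k$ is orthogonal to $\mathcal S$ in $L_2$,

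$$\langle z,h\rangle_H=0\quad(h\in\mathcal S),\qquad \|z\|_H^2\le\pi\|k\|_2^2. \tag{2}$$

Taking $h=H$ gives $\int z=0$. When $k$ is a narrow dipole, $z$ is close to the model in $\ell_1$ but has a slowly decaying tail.

**Lemma 6.** *Let $10\le K\le\sqrt N$ and $J=[\phi-K/N,\phi+K/N]\subseteq[\pi/3,2\pi/3]$. There is a step function $k$, supported in $[\phi,\phi+4/N]$ and with $\|k\|_2^2=\frac12N\log K$, such that $z=B\cdot(Pk-k)$ satisfies*

$$\operatorname{dist}(z)\le1+\frac{C\log N}N,\qquad \int_J|z|\ge\frac4{\pi^2}\log K-C.$$

We place such perturbations at many sites, each with a small probability $p$. An estimator may notice that some are present, but it cannot locate them. It therefore pays for their tails on top of the full sampling error.

**Lemma 7.** *Let $0<p\le1/4$ and $m\ge0$. Let $z_1,\dots,z_m$ be piecewise continuous and $\langle\cdot,\cdot\rangle_H$-orthogonal to $\mathcal S$, with $z_j/H$ bounded and $\|z_j\|_H^2\le\frac12\log(1/p)$. Let $J_1,\dots,J_m$ be disjoint intervals. If some estimator has factor $c$ and overhead $\eta$ for some $\mathcal P_{t,d}$, then*

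$$\kappa\int\sigma+p(1-2\sqrt p)\sum_j\int_{J_j}(|z_j|-2\sigma)\ \le\ (1+\eta)\kappa\sqrt N+cp\sum_j\operatorname{dist}(z_j).$$

The constraint on $\|z_j\|_H$ allows a tail that exceeds the noise over about $\sqrt{\log(1/p)}$ wavelengths. The mass of the tail is logarithmic in this number, which explains the iterated logarithm.

## 4 The CLIP Routine

Let $\nu$ be the empirical measure of the sampled angles. The estimate $P\nu$ has nearly optimal variance, while $R\nu$ is robust by (1). CLIP moves from the second toward the first by a limited amount.

Let $\tau=\sqrt{N/n}/\pi$, so that $\rho_n=\pi\kappa\tau$. Write $[y]_\ell$ for $y$ truncated to $[-\ell,\ell]$. The output is

$$\hat F(\theta)=R\nu(\theta)+\big[P\nu(\theta)-R\nu(\theta)\big]_{2\lambda\tau}.$$

It depends on $3N$ empirical sine coefficients, which take $O(nN)$ operations to compute.

A bias below $\tau$ is largely absorbed by the noise, and a bias above order $\lambda\tau$ is clipped. The next lemma controls the levels in between, with no dependence on the degree.

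**Lemma 8.** *For $g\in L_1[0,\pi]$, let $\mu(y)$ be the measure of $\{|Qg|>y\}$. For all $\tau,y>0$ and $\lambda\ge2$,*

$$\int_\tau^{\lambda\tau}\mu\le\Big(\frac4{\pi^2}\log\lambda+C\Big)\|g\|_1,\qquad \mu(y)\le\frac{C\|g\|_1}y .$$

To control the noise under an arbitrary density $F$, define $s\ge0$ by

$$s(\theta)^2=\int_0^\pi\Gamma(\theta,\phi)F(\phi)\,d\phi,\qquad \Gamma(\theta,\phi)=\frac{(|D_N(\theta-\phi)|+|D_N(\theta+\phi)|)^2}{4N}.$$

By (1), the standard deviations of $P\nu(\theta)$ and $Q\nu(\theta)$ are at most $\tau s(\theta)$ and $3\tau s(\theta)$. Let $w(\theta)=4$ if $\delta(\theta)\le2N^{-1/3}$, and $w(\theta)=1$ otherwise.

**Lemma 9.** *For every density $F$,* $\ \frac12\int_0^\pi(w+s^2/w)\le\pi+CN^{-1/3}$.

## 5 Comparison

The table concerns $\mathcal P_d$. In its last three rows, $\eta\to0$ and $d\ge C\eta^{-3}$.

| Estimator | Factor | Multiplier of $\rho_n$ |
|---|---|---|
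| INT [1], $d\le8$ | $1+r_d$ | $r_d$ |
| ADLS [2] | $3+\gamma$ | $O_\gamma(1)$ |
| TURF [3] | $2+\gamma$ | $O_\gamma(1)$ |
| Any linear estimator | $\ge(\frac4{\pi^2}-o(1))\log\frac1\eta$ | $1+\eta$ |
| Any estimator | $\ge(\frac2{\pi^2}-o(1))\log\log\frac1\eta$ | $1+\eta$ |
| CLIP | $\le\frac2{\pi^2}\log\log\frac1\eta+C$ | $1+\eta$ |

We have not optimized the constants $C$, and we claim no numerical gain over INT at $d\le8$. For overhead below $Cd^{-1/3}$, and for $t\ge2$, we prove only the lower bound.

## References

1. Y. Hao, A. Jain, A. Orlitsky, V. Ravindrakumar. SURF: A simple, universal, robust, fast distribution learning algorithm. NeurIPS, 2020.
2. J. Acharya, I. Diakonikolas, J. Li, L. Schmidt. Sample-optimal density estimation in nearly-linear time. SODA, 2017.
3. Y. Hao, A. Jain, A. Orlitsky, V. Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. ICML, 2022.
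4. S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NIPS, 2014.
5. O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
6. S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
7. A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
8. S. Kamath, A. Orlitsky, D. Pichapati, A. T. Suresh. On learning distributions from their samples. COLT, 2015.
9. J. L. Hodges, E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 1952.
10. P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.
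11. P. J. Bickel. Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 1984.
12. B. Efron, C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66, 1971.
13. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
14. D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 1994.
15. S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.* 44, 1972.
16. A. Zygmund. *Trigonometric Series*. Cambridge, 1959.
17. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.

## A Introduction

Throughout the appendices, $G$ is a standard normal variable, so $\mathbb E|G|=\kappa$.

### A.1 Proof of Theorem 1

Define $K$ by $4K^2\log K=\log(1/p)$, and let $M=K/\sqrt N$. For small $p_0$, the number $N$ is large and $10\le K\le\sqrt{\log N}$. Choose $m=\lceil N/(3K)\rceil$ disjoint intervals $J_j\subseteq[\pi/3,2\pi/3]$ of length $2K/N$.

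Let $z_j$ be $M$ times the function that Lemma 6 provides for $J_j$. By (2),

$$\|z_j\|_H^2\le2K^2\log K=\tfrac12\log(1/p).$$

By Lemma 5, $\int_{J_j}2\sigma\le4M$. Apply Lemma 7 and divide by $pmM\ge p\sqrt N/3$. Since $(1+\eta)\sqrt N-\int\sigma\le Cp\sqrt N$, we obtain

$$(1-2\sqrt p)\Big(\frac4{\pi^2}\log K-C\Big)\le C+c\Big(1+\frac{C\log N}N\Big).$$

Both $\sqrt p\log K$ and $(\log K)(\log N)/N$ are bounded, so $c\ge\frac4{\pi^2}\log K-C$. Finally, with $\Lambda=\log\log(1/p)$,

$$2\log K=\Lambda-\log(4\log K)\ge\Lambda-\log(2\Lambda).$$

The last claim of the theorem holds because the proof of Lemma 7 compares only with densities in $\mathcal P_{t,d}$. ∎

### A.2 Proof of Theorem 2

Fix $h\in\mathcal S$, and put

$$g=F-h,\quad q=Qg,\quad b=q\,\mathbf 1\{|q|\le\lambda\tau\},\quad Z=P(\nu-F),\quad \xi=Q(\nu-F).$$

Since $Rh=h$ and $Qh=0$,

$$\hat F-F=(Rg-g)+Z+[q+\xi]_{2\lambda\tau}-\xi.$$

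Considering the cases $|q|\le\lambda\tau$ and $|q|>\lambda\tau$ gives the pointwise bound

$$|\hat F-F|\le|Rg-g|+|Z+b|+(|\xi|-\lambda\tau)_++3\lambda\tau\,\mathbf 1\{|q|>\lambda\tau\}. \tag{3}$$

**Noise terms.** Both $Z(\theta)$ and $\xi(\theta)$ are sums of independent centered terms bounded by $CN/n$. The mean central limit theorem [17] bounds the Wasserstein-1 distance between a sum $\sum Y_i$ of independent centered variables and the centered Gaussian of equal variance by $\sum\mathbb E|Y_i|^3/\sum\mathbb EY_i^2$. Since $\mathbb E|xG+b|$ increases with $x\ge0$,

$$\mathbb E|Z+b|\le\mathbb E|\tau sG+b|+CN/n.$$

Where $s>40$, use $\mathbb E|\xi|\le3\tau s$. Where $s\le40$, the sum $\xi/\tau$ has bounded variance, and its terms are at most $C\sqrt{N/n}\le C/\lambda$ in size. Bernstein's inequality then gives $\Pr(|\xi|>y\tau)\le2e^{-\lambda y/C}$ for $y\ge\lambda$. In both cases,

$$\mathbb E(|\xi|-\lambda\tau)_+\le3\tau s\,\mathbf 1\{s>40\}+C\tau e^{-\lambda^2/C}.$$

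**A scalar inequality.** For $s\ge0$, $w\in\{1,4\}$ and real $y$, we claim

$$\mathbb E|sG+y|+3s\,\mathbf 1\{s>40\}\le\frac\kappa2\Big(w+\frac{s^2}w\Big)+\min\{y^2,|y|\}. \tag{4}$$

The even function $\psi(y)=\mathbb E|G+y|$ has $\psi(0)=\kappa$ and $\psi''\le\kappa$. Use $\psi\le\kappa(1+y^2/2)$ for $|y|\le1$, and $\psi^2\le1+y^2$ otherwise. These give $\psi^2\le\kappa^2+\frac32y^2$. Hence

$$\mathbb E|sG+y|\le\min\Big\{\kappa s+|y|,\ \sqrt{\kappa^2s^2+\tfrac32y^2}\Big\}.$$

For $s\le40$, (4) follows from $\sqrt x\le\frac12(\kappa w+x/(\kappa w))$ and $3<4\kappa$. For $s>40$, the last minimum is at most $\kappa s+\min\{y^2,|y|\}$, and $(\kappa+3)s\le\kappa s^2/8$. This proves (4).

**Conclusion.** Integrate (3), apply (4) with $y=b/\tau$, and use (1) and Lemma 9. This yields the additive term in the theorem, plus

$$(1+\sqrt2)\|g\|_1+\int\min\{b^2/\tau,|b|\}+3\lambda\tau\,\mu(\lambda\tau).$$

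The middle term is at most $\frac2\tau\int_0^\tau y\,\mu(y)\,dy+\int_\tau^{\lambda\tau}\mu$. By Lemma 8, the whole expression is at most $(\frac4{\pi^2}\log\lambda+C)\|g\|_1$. Take the infimum over $h$. ∎

### A.3 Proof of Corollary 3

(i) For the upper bound, let $n\to\infty$ and then $\lambda\to\infty$ in Theorem 2. For the lower bound, combine Lemma 5 with Lemma 7 for $m=0$. In that case the proof of Lemma 7 uses the guarantee only at densities in $\mathcal P_d$, and it applies along any subsequence of sample sizes.

(ii) Here $p=\eta$, so Theorem 1 gives the lower bound. For the upper bound, use Theorem 2 with $\lambda^2$ a large constant multiple of $\log(1/\eta)$. ∎

### A.4 Proof of Theorem 4

Write the estimator in angles as $A\nu$. Jensen's inequality and $n\to\infty$ give $\|AF-F\|_1\le c\inf_{h\in\mathcal S}\|F-h\|_1$ for every density $F$. Hence $AH=H$. Applying the same bound to small perturbations of $H$ gives

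$$\|Aa-a\|_1\le c\operatorname{dist}(a) \tag{5}$$

whenever $\int a=0$ and $a/H$ is bounded. In particular, $A$ fixes $\mathcal V$.

Under $H$, the standard deviation of $A(\theta,\cdot)$ equals the $\|\cdot\|_H$-norm of the functional $a\mapsto Aa(\theta)$ on $\{\int a=0\}$. Its restriction to $\mathcal V$ has norm $\sigma(\theta)$. Let $\Delta(\theta)$ be the norm of its restriction to the orthogonal complement of $\mathcal V$ in that space.

The central limit theorem gives $\int\sqrt{\sigma^2+\Delta^2}\le(1+\eta)\sqrt N$. By Minkowski's inequality and Lemma 5,

$$\Big(\int\Delta\Big)^2\le(1+\eta)^2N-\Big(\int\sigma\Big)^2\le CpN.$$

Define $K$ by $K\log K=1/p$. Apply Lemma 6 at $\lceil N/6\rceil$ centers spaced $5/N$ apart, obtaining $J_j$, $k_j$ and $z_j$. The $k_j$ have disjoint supports, so (2) gives $\|\sum\alpha_jz_j\|_H^2\le2N\log K\sum\alpha_j^2$. By duality,

$$\sum_j|Az_j(\theta)|^2\le2N\log K\cdot\Delta(\theta)^2.$$

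Each $\theta$ lies in at most $K$ of the $J_j$. Cauchy–Schwarz therefore gives

$$\sum_j\int_{J_j}|Az_j|\le\sqrt{2NK\log K}\int\Delta\le CN.$$

Some $j$ has $\int_{J_j}|Az_j|\le C$. For this $j$, (5) and Lemma 6 give $c\ge\frac4{\pi^2}\log K-C$. Finally, $\log K\ge\log(1/p)-\log\log(1/p)$. ∎

## B The Hard Densities

### B.1 Proof of Lemma 5

Let $\mathcal F(u)=\dfrac{\sin^2((N+1)u/2)}{(N+1)\sin^2(u/2)}$ be the Fejér kernel. Then

$$1-B(\theta)=\frac1\pi\int_\theta^{\theta+\pi}\mathcal F,\qquad B(\theta)=\frac1\pi\int_0^\theta\big(\mathcal F(u)-\mathcal F(u+\pi)\big)\,du.$$

The first identity gives $0\le1-B\le C/(N\delta)$. In the second, $\mathcal F\ge N/3$ on $[0,1/N]$, and $\mathcal F(u+\pi)\le2/N$ on $[0,\pi/2]$. Together with symmetry about $\pi/2$, this gives $B\ge\min\{1,N\delta\}/C$.

The claims about $B$ follow. They imply that $v/H$ is bounded for each $v\in\mathcal S$, and that

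$$\|1-B\|_1\le\frac{C\log N}N,\qquad 1\le\frac1H\le\pi+\frac C{N\delta}.$$

For $v\in\mathcal S$, we have $v(\theta)^2\le P(\theta,\theta)\int v^2\le N\|v\|_H^2$. Thus $\sigma\le\sqrt N$.

For the lower bound, fix $\theta$ with $\delta(\theta)\ge N^{-1/2}$, and let $h=P(\theta,\cdot)\in\mathcal S$. Then

$$h(\theta)=\int h^2=N/\pi+O(\sqrt N).$$

The region $\{\delta\ge\delta(\theta)/2\}$ contributes $O(\sqrt N)$ to $\int h^2/(N\delta)$. Elsewhere $|h|\le\min\{C\sqrt N,N^2\delta\}$, so the rest contributes $O(\log N)$. Hence $\|h\|_H^2\le N+C\sqrt N$.

The space $\mathcal S$ is the orthogonal sum of $\mathcal V$ and the span of the unit vector $H$. Therefore

$$\sigma(\theta)^2\ge\frac{h(\theta)^2}{\|h\|_H^2}-H(\theta)^2\ge\frac N{\pi^2}-C\sqrt N.$$

Taking square roots and integrating over $\{\delta\ge N^{-1/2}\}$ completes the proof. ∎

### B.2 Proof of Lemma 6

Let $\omega=N+\frac12$, $\ell=1/(N\log K)$ and $\phi'=\phi+\pi/\omega$. Define

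$$k=\frac{\mathbf 1_{[\phi,\phi+\ell]}-\mathbf 1_{[\phi',\phi'+\ell]}}{2\ell}.$$

Its support and $L_2$ norm are as claimed. Also $\|k\|_1=1$ and $\int k=0$.

On $\{\delta\ge\pi/4\}$ we have $1-B\le C/N$, and elsewhere $|Pk|\le C$. Since $\|Pk\|_1\le C\log N$ and $\|1-B\|_1\le C(\log N)/N$, the function

$$e=z-(Pk-k)=(B-1)(Pk-k)$$

has $\|e\|_1\le C(\log N)/N$. From $\int z=\int k=0$ we get $\int Pk=-\int e$. Comparing $z$ with $Pk-H\int Pk\in\mathcal V$ gives $\operatorname{dist}(z)\le1+2\|e\|_1$.

For $10/N\le|u|\le K/N$ and $0\le y\le4/N$,

$$P(\phi+u,\phi+y)=\frac{\sin\omega(u-y)}{\pi u}+O\Big(1+\frac1{Nu^2}\Big).$$

On the positive and negative parts of $k$, the numerator equals $\sin\omega u$ and $-\sin\omega u$ respectively, up to $O(1/\log K)$. Hence

$$Pk(\phi+u)=\frac{\sin\omega u}{\pi u}+O\Big(1+\frac1{Nu^2}+\frac1{|u|\log K}\Big).$$

Over this range of $u$, the error term integrates to $O(1)$. The absolute value of the main term integrates to $\frac4{\pi^2}\log K+O(1)$, because $|\sin|$ has mean $2/\pi$. Since $\|z-Pk\|_1\le C$, the claim follows. ∎

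### B.3 Proof of Lemma 7

**Step 1: the Gaussian limit.** Split $[-1,1]$ into $t$ equal intervals, and map each to its own copy of $[0,\pi]$. Let $\mathcal A$ be the span of $\mathcal V$ and the $z_j$. For $a=(a_1,\dots,a_t)\in\mathcal A^t$, define

$$F_{n,a}=\frac Ht+\frac{a_i}{\sqrt{tn}}\quad\text{on copy } i.$$

For large $n$ this is a density. It corresponds to a member of $\mathcal P_{t,d}$ when all $a_i\in\mathcal V$.

Under $a=0$, the score $\sqrt t\,a_i/H$ is bounded, centered and linear in $a$, with variance $|a|^2=\sum_i\|a_i\|_H^2$. A Taylor expansion and the central limit theorem show that the log-likelihood ratio of the sample is

$$\langle a,Y_n\rangle-|a|^2/2+o_P(1),$$

where $Y_n$ converges in law to a standard Gaussian vector in $\mathcal A^t$.

Let $(I,\Theta)$ be an independent uniform point of the $t$ copies, and let $T_n=\sqrt{tn}\,(\hat F-F_{n,0})(I,\Theta)$. The estimator's guarantee gives

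$$\limsup_n\ \pi\,\mathbb E_a|T_n-a_I(\Theta)|\le(1+\eta)\kappa\sqrt N+\frac ct\sum_i\operatorname{dist}(a_i). \tag{6}$$

In particular, $T_n$ is tight under $a=0$. Along a subsequence, $(I,\Theta,Y_n,T_n)$ then converges in law to some $(I,\Theta,Y,T)$, with $Y$ independent of $(I,\Theta)$.

Write $\mathbb E_a$ using the likelihood ratio. Fatou's lemma for convergence in law shows that, for every $a$,

$$\pi\,\mathbb E\big[e^{\langle a,Y\rangle-|a|^2/2}\,|T-a_I(\Theta)|\big]$$

is at most the right side of (6). The conditional law of $T$ given $(I,\Theta,Y)$ is thus a single randomized rule that obeys the bound (6) whenever $Y\sim\mathcal N(a,\mathrm{Id})$.

**Step 2: the prior.** Independently on each copy, take $a_i=v+\sum_jb_jz_j$. Here $v$ is a centered Gaussian on $\mathcal V$ with covariance $\gamma^2\mathrm{Id}$, and the $b_j$ are independent Bernoulli$(p)$ bits. Since $\operatorname{dist}$ is a seminorm vanishing on $\mathcal V$, the average of the right side of (6) is at most the right side of the lemma.

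Fix a copy and a point $\theta$ in it. Because the $z_j$ are orthogonal to $\mathcal V$, the conditional law of $v(\theta)$ given $Y$, $T$ and all the bits is Gaussian. Its mean $\bar v$ depends only on $Y$, and its standard deviation is $\sigma_\gamma=\sigma(\theta)\gamma/\sqrt{1+\gamma^2}$. With $y=T-\bar v-\sum_jb_jz_j(\theta)$, the conditional loss is

$$\mathbb E_G|y+\sigma_\gamma G|\ge\max\{\kappa\sigma_\gamma,|y|\}\ge\kappa\sigma_\gamma+(|y|-\sigma(\theta))_+ . \tag{7}$$

Suppose $\theta\in J_j$, and condition on all bits except $b_j$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(Y,T)$ when $b_j=0$ and $b_j=1$. Their likelihood ratio $L=d\mathbb P_1/d\mathbb P_0$ is that of a standard Gaussian shifted by $z_j$. Hence $\mathbb E_1L=e^{\|z_j\|_H^2}\le p^{-1/2}$. Using $\min\{1,1/x\}\ge1-x$,

$$\int\min\{(1-p)\,d\mathbb P_0,\ p\,d\mathbb P_1\}=p\,\mathbb E_1\min\Big\{1,\frac{1-p}{pL}\Big\}\ge p(1-2\sqrt p).$$

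For each value of $(Y,T)$, the two possible values of $y$ differ by $z_j(\theta)$. The two corresponding values of the last term in (7) therefore sum to at least $(|z_j(\theta)|-2\sigma(\theta))_+$. So the expectation of that term is at least

$$p(1-2\sqrt p)\,(|z_j(\theta)|-2\sigma(\theta))_+.$$

Integrate over $\theta$, average over the copies, and let $\gamma\to\infty$. ∎

## C The CLIP Routine

### C.1 Proof of Lemma 8

The second inequality follows from the first with $\lambda=2$ and $\tau=y/2$, since $\mu$ is nonincreasing. For the first, rescale $g$ so that $\tau=1$. Odd extension doubles both sides, so it suffices to treat a real function $g$ on the circle.

Put $\Phi_a(y)=(\min\{|y|,\lambda\}-a)_+$. The quantity to bound is $\int\Phi_1(Qg)$.

Let $r=e^{-1/N}$. Let $\tilde g$ be the convolution of $g$, with respect to $du/2\pi$, with the conjugate Poisson kernel

$$\chi(u)=\cot(u/2)\,\frac{4r\sin^2(u/2)}{(1-r)^2+4r\sin^2(u/2)}.$$

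Kolmogorov's weak-type inequality [16] states that

$$|\{|\tilde g|>y\}|\le C\|g\|_1/y. \tag{8}$$

**Step 1: conjugate functions.** We show that

$$\int\Phi_1(\tilde g)\le\Big(\frac2\pi\log\lambda+C\Big)\|g\|_1. \tag{9}$$

The function

$$U(z)=\frac2\pi\operatorname{Re}\Big[z\log\frac{\lambda+z}{1+z}\Big]$$

is harmonic for $\operatorname{Re}z>-1$. For $\operatorname{Re}z\ge0$, its derivative in the real direction is

$$\frac2\pi\Big(\log\Big|\frac{\lambda+z}{1+z}\Big|+\operatorname{Re}\frac z{\lambda+z}-\operatorname{Re}\frac z{1+z}\Big)\ge-\frac2\pi .$$

First let $g\ge0$, and let $g_r$ be its Poisson integral at radius $r$. The function $g_r+i\tilde g$ extends holomorphically to the closed disc. It has nonnegative real part and takes the value $\|g\|_1/2\pi$ at the center. The derivative bound and the mean value property give

$$\int U(i\tilde g)\le\int U(g_r+i\tilde g)+\frac2\pi\|g\|_1=2\pi U\Big(\frac{\|g\|_1}{2\pi}\Big)+\frac2\pi\|g\|_1\le\frac2\pi(\log\lambda+1)\|g\|_1.$$

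On the imaginary axis,

$$U(iy)=\frac2\pi\,y\Big(\arctan y-\arctan\frac y\lambda\Big)\ge\max\Big\{0,\ |y|-1-\frac{y^2}\lambda\Big\}.$$

Hence $\Phi_1(y)\le U(iy)+\min\{y^2,\lambda^2\}/\lambda$. At $y=\tilde g$, the last term integrates to at most $C\|g\|_1$ by (8). This proves (9) for $g\ge0$.

For signed $g$, apply this to its positive and negative parts. Then use (8) and the inequalities

$$\Phi_2(y-y')\le\Phi_1(y)+\Phi_1(y'),\qquad \Phi_1(y)\le\Phi_2(y)+\mathbf 1\{|y|>1\}.$$

**Step 2: averaging the phase.** For $|\zeta|\le\pi/N$, consider

$$D_N(u+\zeta)-\sin(N(u+\zeta))\,\chi(u).$$

It is $O(N)$ for $|u|\le2\pi/N$. For $2\pi/N<|u|\le\pi$ it is $O(1+1/(Nu^2))$, because $D_N(u)=\sin(Nu)\cot(u/2)+\cos Nu$. Its $L_1$ norm is therefore at most $C$.

Put $g_\alpha(\phi)=g(\phi)\sin(\alpha-N\phi)$. Absorbing $Rg$ into the error by (1), we get

$$Qg(\theta+\zeta)=\widetilde{g_\alpha}(\theta)+e_\zeta(\theta),\qquad \alpha=N(\theta+\zeta),\qquad \|e_\zeta\|_1\le C\|g\|_1.$$

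For each $\theta$, a uniform $\zeta\in[-\pi/N,\pi/N]$ makes $\alpha$ uniform modulo $2\pi$. Since $\Phi_1$ is 1-Lipschitz, averaging over $\zeta$ gives

$$\int\Phi_1(Qg)\le\frac1{2\pi}\int_0^{2\pi}\!\!\int\Phi_1(\widetilde{g_\alpha})\,d\theta\,d\alpha+C\|g\|_1.$$

Apply (9) to each $g_\alpha$. The average of $\|g_\alpha\|_1$ over $\alpha$ is $\frac2\pi\|g\|_1$, which yields the constant $4/\pi^2$. ∎

### C.2 Proof of Lemma 9

Let $\ell=N^{-1/3}$. Since $\int w\le\pi+12\ell$ and $F$ is a density, it suffices to show that, for every $\phi$,

$$\int_0^\pi\frac{\Gamma(\theta,\phi)}{w(\theta)}\,d\theta\le\pi+C\ell.$$

If $\delta(\phi)\ge\ell$, then $\int_0^\pi D_N(\theta+\phi)^2\,d\theta\le C/\ell$. Minkowski's inequality gives

$$\int\Gamma\,d\theta\le\frac1{4N}\Big(\sqrt{2\pi(2N+1)}+\frac C{\sqrt\ell}\Big)^2\le\pi+C\ell.$$

If $\delta(\phi)<\ell$, use $\int\Gamma\,d\theta\le\frac1{2N}\int_{-\pi}^\pi D_N^2\le3\pi$. The region where $w=4$ then contributes at most $3\pi/4$. Where $w=1$, both $\theta-\phi$ and $\theta+\phi$ are at distance at least $\ell$ from $2\pi\mathbb Z$. That region contributes at most $C/(N\ell)\le C\ell$. ∎
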